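# Temporal Fair Division of Additive Mixed Manna: Envy-Freeness up to $O(\log^2 m)$ Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of $m$ indivisible items, known in advance, must be divided among $n$ agents whose additive values may have any sign. Envy-freeness up to one item cannot always be maintained as the items arrive. We prove that envy-freeness up to $O(\log^2 m)$ items always can, for any number of agents and any range of values. A single allocation achieves this bound in every window of consecutive arrivals. For this stronger requirement, $\Omega(\log m)$ deletions are necessary even with two agents. If only cumulative allocations are evaluated, the dependence on $m$ can be removed in two settings: $O(\log^2(nk))$ deletions suffice with $k$ item types, and $O(\log^2(n\log 2U))$ suffice for integer values in $[-U,U]$. The usual discrepancy approach makes all bundles nearly equal for all agents and must lose $\Omega(\sqrt n)$. We avoid this loss by showing that gains from trade between two agents pay for the rounding error that one sees in the other's bundle.

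## 1 Introduction

When all items are present at once, additive valuations always admit an allocation that is *envy-free up to one item* (EF1). This holds for goods (Lipton et al., 2004) and for *mixed manna*, where agents may disagree about whether an item is a good or a chore (Aziz et al., 2022).

In *temporal fair division*, the items arrive in a known order, assignments are final, and the cumulative allocation is judged after each round. Here the basic existence theorem fails. Temporal EF1 (TEF1) can be impossible for three agents with goods (He et al., 2019). For chores, it can be impossible even up to any prescribed multiplicative factor (Chen, 2026; Teh, 2026). Positive results for TEF1 therefore restrict the number of agents or their preferences.

Choi, Li, and Teh (2026) consider a different relaxation, TEF$\ell$, in which an agent may delete $\ell$ items before comparing two bundles. They show that $\ell=\lceil k/2\rceil$ is achievable when there are $k$ item types. In a general instance all items are different, and this bound allows half of them to be deleted. We therefore ask:

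> *How many deletions are needed to keep an arbitrary additive instance envy-free over time? Must this number grow polynomially with the number of agents, or with the number of item types?*

We show that a polylogarithmic number always suffices.

### 1.1 Our Results

All results concern additive valuations. The upper bounds allow arbitrary mixed manna and use advance knowledge of the sequence.

**Arbitrary instances.** Every instance with $m$ items has an allocation that is envy-free up to $O(\log^2 m)$ items after every arrival (Theorem 5.1). The bound does not depend on the number of agents or on their values. The same allocation satisfies it when restricted to any window of consecutive items. It therefore covers each round separately, each cumulative allocation, and each stretch of recent rounds.

**Few item types and bounded integer values.** For cumulative allocations, we remove the dependence on the horizon in two settings studied by Choi et al. With $k$ types, $O(\log^2(nk))$ deletions suffice. With integer values in $[-U,U]$, $O(\log^2(n\log 2U))$ deletions suffice (Theorem 6.2 and Corollary 6.3). When $n$ is polynomial in $k$, the first bound improves exponentially on $\lceil k/2\rceil$.

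**Limits.** Fairness in every window can require $\Omega(\log m)$ deletions, already for two agents with goods (Theorem 7.1). The worst-case answer for windows is thus $(\log m)^{\Theta(1)}$. We also observe that no deterministic online rule improves on $\lceil k/2\rceil$ (Proposition 7.2).

**The main idea.** We round a nearly uniform fractional allocation while correcting the errors in each bundle *only according to its owner's valuation*. Another agent can see a large error in that bundle only if her values are far from locally proportional to the owner's. In that case the two agents can gain from trade. We build one menu of fractional trades, shared by all agents, whose gains cover these errors for every pair and every window.

### 1.2 Related Work

**Temporal fair division.** He et al. (2019) and Elkind et al. (2025) establish TEF1 for two agents, and the latter also treat several restricted preference classes. Cookson et al. (2025) combine fairness within rounds with cumulative fairness. For any number of agents, Chen (2026) obtains temporal proportionality up to one item for goods and for chores, and a $1/(n-1)$ approximation of TEF1 for goods. Amanatidis et al. (2026) allow limited reordering, and Goldberg et al. (2026) minimize envy summed over time. The closest result to ours is the $\lceil k/2\rceil$ bound of Choi et al. (2026). Unlike our bound for $k$ types, theirs is online and independent of $n$.

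**Discrepancy.** Vector balancing bounds the envy at every prefix by a multiple of the largest item value. The multiple can be polynomial in $n$ and independent of $m$ (Bárány and Grinberg, 1981), or $\sqrt n$ times logarithmic factors (Alweiss et al., 2021; Halpern et al., 2025). These methods balance every bundle for every agent, and such balance can force an error of order $\sqrt n$ (Manurangsi and Meka, 2026; see also Caragiannis et al., 2025). Removing this polynomial dependence on $n$ is the main difficulty addressed here.

**Techniques we build on.** Strict envy-freeness has been used to absorb rounding errors under stochastic arrivals (Benadè et al., 2024) and with many copies of each item (Gorantla et al., 2023). Our feedback step is in the spirit of the self-balancing walk of Alweiss et al., and is derandomized by pessimistic estimators (Raghavan, 1988). Each elementary trade is a truncated form of the spherical scoring rule. Converting a numerical bound into deletions by spreading out the largest items follows Manurangsi and Suksompong (2022). Lemma D.1 is an interval version of the tree-partition argument of Ding and Oporowski (1995). Theorem 7.1 adapts a recursive hypergraph construction from cover decomposition (Pálvölgyi, 2010).

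## 2 Preliminaries

The agents are $N=[n]$, with $n\ge2$. We order the items within each round arbitrarily and identify them with $[m]$ in arrival order, with $m\ge2$. Agent $i$ has a valuation $v_i\in\mathbb R^m$, and $v_i(S)=\sum_{g\in S}v_i(g)$. An allocation $A=(A_1,\dots,A_n)$ is a partition of $[m]$ into possibly empty bundles. A *window* is a set of consecutive items.

**Definition 2.1** (following Bérczi et al., 2024, and Choi et al., 2026). An allocation $A$ is *EF$\ell$ on* $Q\subseteq[m]$ if the following holds for all $i\ne j$. Agent $i$ weakly prefers $A_i\cap Q$ to $A_j\cap Q$ after at most $\ell$ deletions in total, each removing an item with $v_i(g)\le0$ from the first set or an item with $v_i(g)\ge0$ from the second.

An allocation that is EF$\ell$ on every prefix $[t]$ is TEF$\ell$ for every division of the sequence into rounds. We use TEF$\ell$ in this strongest sense.

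For a vector $u$, let $u|_S$ agree with $u$ on $S$ and be zero elsewhere. For $x\ne0$, let $\mu(x)$ be the largest number $2^s$, $s\in\mathbb Z$, that is at most $|x|$, and let $\mu(0)=0$. A set $S$ *spans* an item $t$ if $\min S\le t\le\max S$.

We fix a sufficiently large absolute integer constant $\beta$. The letter $C$ denotes positive absolute constants, which may change between occurrences and **do not depend on $\beta$**. Each upper bound chooses an integer $L\ge3$ and sets
$$B:=\beta nL,\qquad K:=LB=\beta nL^2,\qquad R:=128K.$$
The number of deletions will be $2K/n=2\beta L^2$. We have not optimized constants.

## 3 Rounding with Feedback

Fix a valuation $w$. A *chain* of $w$ is the set of all items with a given nonzero value of $\mu(w_g)$. The *run* $\operatorname{run}_w(g)$ consists of $g$ and the next $B$ items of its chain, or all later items of the chain if there are fewer. If $w_g=0$, the run is $\{g\}$. A run is *complete* if it has $B+1$ items or $w_g=0$.

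An agent will offset her rounding error on $g$ using the later items of its run. This is described by the matrix $F_w$ with
$$(F_wu)_g:=u_g-\frac1B\sum_{h\in\operatorname{run}_w(g)\setminus\{g\}}\frac{w_g}{w_h}\,u_h .$$
An observer with valuation $u$ sees a net change of $(F_wu)_g$ per unit of error on $g$. We write $F_j$ and $\operatorname{run}_j$ when $w=v_j$.

**Lemma 3.1.**

1. *For all $u$, we have $\|F_wu\|_2\le3\|u\|_2$ and $|(F_wu)_g|\le3\max_{h\in\operatorname{run}_w(g)}|u_h|$.*
2. *If $\operatorname{run}_w(g)$ is complete and $u$ is a multiple of $w$ on it, then $(F_wu)_g=0$.*
3. *Let $u_a=\rho_a\,w|_{J_a\cap V_a}$, where the $J_a$ are disjoint windows, each $V_a$ is a union of chains, and $\rho_a\in\mathbb R$. Then $\|F_w\sum_au_a\|_2^2\le CB\sum_a\|u_a\|_\infty^2$.*

The algorithm constructs fractional shares $p_j\in\mathbb R^m$ and errors $\xi_j=\mathbf 1_{A_j}-p_j$. A *test* is a pair $(j,a)\in N\times\mathbb R^m$. It is *passed* if
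$$|\langle a,\xi_j\rangle|\le6\left(\sqrt{L/n}\,\|a\|_2+L\|a\|_\infty\right).\tag{1}$$
Tests with $a=0$ are ignored. A family of tests is *local* if the items can be partitioned into *clusters* such that the support of each test meets at most two clusters, and each cluster meets the supports of at most $2^{L-1}$ tests.

Let $f_{j,g}$ be column $g$ of $F_j-\mathrm{Id}$. It is supported on items before $g$. The pairs $(j,f_{j,g})$ are the *feedback tests*.

For a test $(j,a)$, put $\lambda_a:=\min\{\sqrt{nL}/\|a\|_2,\,1/\|a\|_\infty\}$. The potential of a cluster $\Gamma$ is
$$\Phi_\Gamma:=\sum_{(j,a)}\ \sum_{\epsilon=\pm1}\exp\Big(\sum_g\big(\epsilon\lambda_aa_g\xi_j(g)-2\lambda_a^2a_g^2/n\big)\Big).$$
Here $(j,a)$ ranges over the tests whose support meets $\Gamma$, and $g$ ranges over the items of $\Gamma$ assigned so far.

> **Algorithm 1: Rounding with feedback**
>
> *Input:* vectors $d_1,\dots,d_n\in\mathbb R^m$, called *drifts*, and a local family of tests with its clusters.
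>
> Start with all $\xi_j=0$. For $g=1,\dots,m$:
> 1. Set $y_j(g):=\langle f_{j,g},\xi_j\rangle$ for every $j$.
> 2. Set $b(g):=\frac1n-\frac1n\sum_h(d_h(g)+y_h(g))$ and $p_j(g):=b(g)+d_j(g)+y_j(g)$.
> 3. Give $g$ to an agent who minimizes the resulting potential of the cluster of $g$, where $\xi_j(g):=\mathbf 1[g\in A_j]-p_j(g)$.

**Lemma 3.2.** *Suppose that $\|d_j\|_\infty\le1/(8n)$ for all $j$ and that the local family contains the feedback tests. Then Algorithm 1 has $1/(2n)\le p_j(g)\le3/(2n)$ throughout and passes every test. Moreover, for all $u,i,j$,*
$$\langle u,\mathbf 1_{A_j}-\mathbf 1_{A_i}\rangle=\langle F_ju,\xi_j\rangle-\langle F_iu,\xi_i\rangle-\langle u,d_i-d_j\rangle.\tag{2}$$

The term $b$ is common to all agents and cancels in (2). Thus one agent's corrections do not enter the comparison between two others.

To obtain deletions, we set aside each agent's largest items. The *head* $Z_i(Q)$ consists of the $K$ items of $Q$ with largest nonzero $\mu(v_i(g))$, with ties broken in favor of earlier items. If fewer than $K$ items of $Q$ have nonzero value to $i$, it consists of all of them. For a head $Z$ of size $K$, its *level* is $\sigma:=2\min_{g\in Z}\mu(v_i(g))$. Then $|v_i|\ge\sigma/2$ on $Z$ and $|v_i|<\sigma$ on $Q\setminus Z$.

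Split any head $Z$ into $Z^+$ and $Z^-$ by the sign of $v_i$. Its *count tests* are $(h,\mathbf 1_{Z^+})$ and $(h,\mathbf 1_{Z^-})$ for all $h\in N$.

**Lemma 3.3.** *In the setting of Lemma 3.2, suppose that the family includes the count tests of $Z=Z_i(Q)$. Suppose also that either $|Z|<K$, or $Z$ has level $\sigma$ and*
$$\langle v_i|_{Q\setminus Z},\mathbf 1_{A_j}-\mathbf 1_{A_i}\rangle\le\beta L^2\sigma/8.\tag{3}$$
*Then at most $2\beta L^2$ permitted deletions remove any envy of $i$ toward $j$ on $Q$.*

## 4 Gains from Trade

The term $\langle F_ju,\xi_j\rangle$ in (2) may grow with the length of the window. By (1), it can be kept linear in $\|F_ju\|_2$. We now construct drifts for which the gain $\langle u,d_i-d_j\rangle$ is *quadratic* in this quantity, up to a bounded loss.

Let $G\subseteq[m]$ with $|G|\le2^{L-1}$. Repeatedly halving $G$ in arrival order gives a binary tree with at most $L$ levels, whose nodes are subsets of $G$ and whose leaves are single items.

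For a node $I$ and a valuation $v$, let $\operatorname{top}_I(v)$ consist of the $\min\{R,|I|\}$ items of $I$ with largest $|v_g|$, with ties broken in favor of earlier items. The *shortlist* $S_I(v)$ is the union of the top sets of the two children of $I$. For a leaf, $S_I(v):=I$. Thus $\operatorname{top}_I(v)\subseteq S_I(v)$ and $|S_I(v)|\le2R$.

If at most $2K$ items of $S_I(v)$ have nonzero value, let $\theta_I(v):=0$. Otherwise, let $\theta_I(v)$ be the positive solution of
$$\sum_{g\in S_I(v)}\min\{1,v_g^2/\theta^2\}=2K.$$
The *trade* of $v$ at $I$ is
$$x^I_g(v):=\operatorname{sign}(v_g)\min\{1,|v_g|/\theta_I(v)\}\qquad(g\in S_I(v)),$$
and is zero elsewhere. When $\theta_I(v)=0$, the right side means $\operatorname{sign}(v_g)$. Finally, put
$$X_G(v):=\sum_Ix^I(v),\qquad d^G(v):=\frac{X_G(v)}{\sqrt\beta\,nL}.$$
Then $\|d^G(v)\|_\infty\le1/(\sqrt\beta\,n)\le1/(16n)$. If $G$ is empty, both vectors are zero.

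The vector $x^I(v)$ is a best choice for $v$ from a menu that is the same for everyone: vectors in $[-1,1]^I$ with squared norm at most $2K$ and at most $R$ nonzero entries in each child. The norm constraint creates a quadratic gain. The support constraint limits the loss when a window contains only part of $I$.

**Lemma 4.1.** *Let $v,w\in\mathbb R^m$, let $Q$ be a window, and let $Z\subseteq Q$ with $|Z|\le K$. Suppose that $u:=v|_{Q\setminus Z}$ satisfies $\|u\|_\infty\le\sigma$, where $\sigma>0$. Let $\Delta$ be the Euclidean norm of $F_wu$ restricted to $\{g:\operatorname{run}_w(g)\subseteq G\}$. Then*
$$\langle u,X_G(v)-X_G(w)\rangle\ge\frac{\Delta^2}{C\sigma}-CLK\sigma.\tag{4}$$
*Consequently,*
$$6\sqrt{L/n}\,\Delta-\langle u,d^G(v)-d^G(w)\rangle\le C\sqrt\beta\,L^2\sigma.\tag{5}$$

A small gain at a node forces $v$ to be nearly proportional to $w$ on most of the shortlist of $w$. The shortlists of a node and its parent overlap, so their proportionality factors are close. The proof combines these facts along the tree to show that $F_wu$ is small.

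## 5 Fairness in Every Window

We run Algorithm 1 with the drifts $d^{[m]}(v_j)$ and a single cluster. Polynomially many tests cover all windows, so $L=O(\log m)$ is enough. The loss in (5) is proportional to $\sqrt\beta$, whereas the allowance in (3) is proportional to $\beta$.

**Theorem 5.1.** *Every instance with $m$ items and any number of agents with additive real valuations has an allocation that is EF$\ell$ on every window, where $\ell=O(\log^2m)$. In particular, this allocation is TEF$\ell$.*

The construction is deterministic. It uses polynomially many arithmetic operations, counting square roots, exponentials, and evaluations of $\mu$ as single operations.

## 6 Few Item Types and Bounded Integer Values

For prefixes, the number of items can be replaced by the number of agents and the number of orders of magnitude in the instance. For a nonempty set $S$, let
$$\gamma_{ij}(S):=\min_{\rho\ge0}\ \max_{g\in S}|v_i(g)-\rho v_j(g)|.$$
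This measures how far $v_i$ is from a nonnegative multiple of $v_j$ on $S$.

**Definition 6.1.** An instance has *at most $\kappa$ magnitudes*, where $\kappa\ge1$ is an integer, if for every pair $i\ne j$ the numbers $\mu(v_i(g))$ and $\mu(\gamma_{ij}(S))$, over all $g$ and $S$, take at most $\kappa$ nonzero values.

**Theorem 6.2.** *Every additive instance with $n$ agents and at most $\kappa$ magnitudes has a TEF$\ell$ allocation with $\ell=O(\log^2(n\kappa))$, regardless of the number of items.*

The proof adds very small trades designed for individual pairs of agents. Once a pair has disagreed noticeably a polynomial number of times, these trades alone cover the error that one agent sees in the other's bundle. The trades of Section 4 are therefore needed only on a set $G$ of size polynomial in $n\kappa$. The number of tests can still grow with $m$, but they form a local family.

**Corollary 6.3.** *For additive mixed manna with $n$ agents, the following hold.*

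1. *With at most $k$ item types, that is, distinct vectors $(v_1(g),\dots,v_n(g))$, there is a TEF$\ell$ allocation with $\ell=O(\log^2(nk))$.*
2. *With integer values in $[-U,U]$, where $U\ge1$, there is a TEF$\ell$ allocation with $\ell=O(\log^2(n\log_2 2U))$.*
3. *With arbitrary real values, there is an allocation in which the envy of each agent $i$ on each prefix is at most $O(\log^2(n\log_2 2m))\cdot\|v_i\|_\infty$.*

## 7 Limits of Window Fairness and Online Rules

The dependence on $m$ in Theorem 5.1 cannot be removed, even for a fixed number of agents.

**Theorem 7.1.** *For all $n\ge2$ and $\ell\ge1$, there is a goods instance with $n$ agents and fewer than $(en)^{\ell+1}$ items in which every allocation fails EF$\ell$ on some prefix or some suffix. Hence fairness in every window can require $\Omega(\log m/\log n)$ deletions.*

Deterministic rules also need foresight to achieve our bounds. A standard binary-search adversary shows that the online guarantee of Choi et al. is exactly optimal.

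**Proposition 7.2.** *For every $k\ge1$ and every deterministic online rule for two agents, there is a sequence of $k$ goods whose final allocation is not EF$\ell$ for any $\ell<\lceil k/2\rceil$.*

## 8 Conclusion

With a known arrival sequence, additive mixed manna can always be kept envy-free up to $O(\log^2m)$ items, for any number of agents and in every window. For windows, the remaining gap is between $\log m$ and $\log^2m$.

Our lower bound uses suffixes and does not apply when only prefixes are evaluated. For prefixes, we have not determined whether a constant number of deletions always suffices, or whether the dependence on $\kappa$ in Theorem 6.2 can be removed.

## References

- R. Alweiss, Y. P. Liu, and M. Sawhney. Discrepancy minimization via a self-balancing walk. *STOC*, 2021.
- G. Amanatidis, G. Giaconi, E. Markakis, and N. Protopapas. Online fair division meets reordering buffers. arXiv:2607.01159, 2026.
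- H. Aziz, I. Caragiannis, A. Igarashi, and T. Walsh. Fair allocation of indivisible goods and chores. *Autonomous Agents and Multi-Agent Systems*, 2022.
- I. Bárány and V. S. Grinberg. On some combinatorial questions in finite-dimensional spaces. *Linear Algebra and its Applications*, 1981.
- G. Benadè, A. M. Kazachkov, A. D. Procaccia, A. Psomas, and D. Zeng. Fair and efficient online allocations. *Operations Research*, 2024.
- K. Bérczi et al. Envy-free relaxations for goods, chores, and mixed items. *Theoretical Computer Science*, 2024.
- I. Caragiannis, K. G. Larsen, and S. Shyam. A new lower bound for multi-color discrepancy with applications to fair division. arXiv:2502.10516, 2025.
- T. Chen. Temporal fair division: Simultaneous guarantees for goods and chores. arXiv:2611.23782, 2026.
- K.-W. Choi, M. Li, and N. Teh. Temporal fair division of indivisible mixed manna: Tractable settings. arXiv:2608.20033, 2026.
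- B. Cookson, S. Ebadian, and N. Shah. Temporal fair division. *AAAI*, 2025.
- G. Ding and B. Oporowski. Some results on tree decomposition of graphs. *Journal of Graph Theory*, 1995.
- E. Elkind, A. Lam, M. Latifian, T. Y. Neoh, and N. Teh. Temporal fair division of indivisible items. *AAMAS*, 2025.
- P. W. Goldberg, I. Robinson, and N. Teh. Minimizing cumulative envy in allocating a sequence of items. arXiv:2610.09843, 2026.
- P. Gorantla, K. Marwaha, and S. Velusamy. Fair allocation of a multiset of indivisible items. *SODA*, 2023.
- D. Halpern, A. Psomas, P. Verma, and D. Xie. Online envy minimization and multicolor discrepancy: Equivalences and separations. arXiv:2502.14624, 2025.
- J. He, A. D. Procaccia, A. Psomas, and D. Zeng. Achieving a fairer future by changing the past. *IJCAI*, 2019.
- R. J. Lipton, E. Markakis, E. Mossel, and A. Saberi. On approximately fair allocations of indivisible goods. *EC*, 2004.
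- P. Manurangsi and R. Meka. Tight lower bound for multicolor discrepancy. *SOSA*, 2026.
- P. Manurangsi and W. Suksompong. Almost envy-freeness for groups: Improved bounds via discrepancy theory. *Theoretical Computer Science*, 2022.
- D. Pálvölgyi. Indecomposable coverings with concave polygons. *Discrete & Computational Geometry*, 2010.
- P. Raghavan. Probabilistic construction of deterministic algorithms: Approximating packing integer programs. *Journal of Computer and System Sciences*, 1988.
- N. Teh. Closing gaps in temporal fair division for chores. arXiv:2611.25892, 2026.

# APPENDIX

## A Omitted Proofs from Section 3

### A.1 Proof of Lemma 3.1

Within a chain, $|w_g/w_h|\le2$. Each row and each column of $F_w$ has at most $B$ nonzero off-diagonal entries, so its absolute sum is at most $3$. This gives part 1. Part 2 follows by substitution.

For part 3, let $u=\sum_au_a$. Obtain $u'$ from $u$ by keeping only the first $B$ and last $B$ items in the intersection of each chain with each $J_a$.

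If $\operatorname{run}_w(g)$ is complete and lies in one $J_a$, then $(F_wu)_g=0$. Otherwise, its intersection with any $J_a$ has at most $B$ items and is an initial or final part of the chain within $J_a$. In that case $(F_wu)_g=(F_wu')_g$. Hence $\|F_wu\|_2\le3\|u'\|_2$.

The magnitudes of the chains decrease geometrically, so $\|u'|_{J_a}\|_2^2\le CB\|u_a\|_\infty^2$. Summing over $a$ completes the proof. ∎

### A.2 Proof of Lemma 3.2

Every potential starts at most $2^L\le e^L$. We show by induction that none increases.

Suppose this holds before item $g$. For each test $(j,a)$ and cluster $\Gamma$,
$$\lambda_a|\langle a|_\Gamma,\xi_j\rangle|\le L+2\lambda_a^2\|a\|_2^2/n\le3L.$$
The support of $a$ meets at most two clusters, so the current errors satisfy (1).

The vector $f_{j,g}$ has at most $B$ nonzero entries, each of magnitude at most $2/B$. Therefore
$$|y_j(g)|\le\frac{12}{\sqrt\beta\,n}+\frac{12}{\beta n}\le\frac1{8n}.$$
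The numbers $p_j(g)$ thus lie in $[1/(2n),3/(2n)]$, and they sum to $1$.

Suppose the recipient were drawn with these probabilities. Then $X=\epsilon\lambda_aa_g\xi_j(g)$ has mean zero, $|X|\le1$, and $\mathbb EX^2\le2\lambda_a^2a_g^2/n$. Since $e^X\le1+X+X^2$, the potential of the cluster of $g$ does not increase in expectation. Hence it does not increase for the chosen recipient. The other potentials are unchanged. This completes the induction and shows that the final errors satisfy (1).

Finally, $y_j=(F_j-\mathrm{Id})^{\mathsf T}\xi_j$. Thus $\mathbf 1_{A_j}=b+d_j+F_j^{\mathsf T}\xi_j$, which gives (2). ∎

### A.3 Proof of Lemma 3.3

For a count test, the right side of (1) is at most $6(\sqrt{LK/n}+L)\le K/(8n)$. Delete $A_j\cap Z^+$ and $A_i\cap Z^-$. These deletions are permitted, and their number is at most $3K/(2n)+K/(4n)\le2\beta L^2$.

If $|Z|<K$, agent $i$ values her remaining items in $Q$ nonnegatively and those of $j$ nonpositively, so she has no envy.

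If $|Z|=K$, then
$$|A_i\cap Z^+|+|A_j\cap Z^-|\ge\frac K{2n}-\frac K{4n}=\frac{\beta L^2}4.$$
Each of these items favors $i$ in the comparison by at least $\sigma/2$. Together they cover the amount in (3). ∎

## B Omitted Proofs from Section 4

### B.1 Proof of Lemma 4.1

If $\operatorname{run}_w(g)\subseteq G$, discarding all items outside $G$ changes neither this run nor $(F_wu)_g$. We may therefore assume that $G=[m]$ and $\Delta=\|F_wu\|_2$.

For a node $I\subseteq Q$, let $\rho_I:=\theta_I(v)/\theta_I(w)$, with $\rho_I:=0$ if $\theta_I(w)=0$. Define
$$M_I:=\{g\in S_I(w)\setminus Z:|x^I_g(w)|\le\tfrac12\},\qquad E_I:=\sum_{g\in M_I}(v_g-\rho_Iw_g)^2,\qquad E:=\sum_{I\subseteq Q}E_I.$$
For $g\in S_I(w)$ with $|x^I_g(w)|\le1/2$, we have
$$\rho_Iw_g=\theta_I(v)\,x^I_g(w).\tag{6}$$
If $\theta_I(w)=0$, this holds because such an item has $w_g=0$.

**Step 1: The gain controls $E$.** Fix $I\subseteq Q$ and write $\theta=\theta_I(v)$. If $\theta>0$, its definition gives $2K\le K+2R\sigma^2/\theta^2$. Hence $\theta\le16\sigma$ in all cases.

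Let $\psi_g(y):=v_gy-\theta y^2/2$, and let $\psi_g^*$ be its maximum on $[-1,1]$. This maximum is a nondecreasing function of $|v_g|$ and lies in $[0,|v_g|]$. For $g\in S_I(v)$, it is attained at $x_g^I(v)$. Thus
$$\langle u,x^I(v)-x^I(w)\rangle=\sum_{g\in S_I(v)\setminus Z}\psi_g^*-\sum_{g\in S_I(w)\setminus Z}\psi_g(x_g^I(w))+\frac\theta2\sum_{g\in I\setminus Z}\big(x_g^I(v)^2-x_g^I(w)^2\big).$$
If $\theta>0$, then $\|x^I(v)\|_2^2=2K\ge\|x^I(w)\|_2^2$. So the last term is at least $-8\sigma|Z\cap I|$.

By the choice of the shortlist, the sum of $\min\{\psi_g^*,\sigma\}$ over $S_I(v)$ is at least its sum over $S_I(w)$. Also $\psi_g^*\le\sigma$ on $I\setminus Z$. It follows that
$$\sum_{g\in S_I(w)\setminus Z}\big(\psi_g^*-\psi_g(x_g^I(w))\big)\le\langle u,x^I(v)-x^I(w)\rangle+9\sigma|Z\cap I|.\tag{7}$$

Every summand on the left is nonnegative. For $g\in M_I$, put $y=x_g^I(w)$ and $r=v_g-\theta y$. By (6), $r=v_g-\rho_Iw_g$. Since $|r|\le9\sigma$, the point $y+r/(18\sigma)$ lies in $[-1,1]$. Evaluating $\psi_g$ there gives
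$$\psi_g^*-\psi_g(y)\ge\frac{r^2}{18\sigma}-\frac{8\sigma r^2}{(18\sigma)^2}\ge\frac{r^2}{36\sigma}.$$
So the left side of (7) is at least $E_I/(36\sigma)$.

At most $2L$ nodes meet $Q$ without being contained in it. Each contributes at least $-4R\sigma$ to $\langle u,X_G(v)-X_G(w)\rangle$. Moreover, $\sum_I|Z\cap I|\le LK$. Summing over all nodes yields
$$\langle u,X_G(v)-X_G(w)\rangle\ge\frac E{36\sigma}-CLK\sigma.\tag{8}$$

**Step 2: Approximating $u$.** Let $\tau_I$ be the $R$-th largest value of $|w_g|$ in $I$, or $0$ if $|I|<R$. These numbers do not decrease from a node to its parent. If $\tau_I>0$, then $\theta_I(w)>0$ and $R\min\{1,\tau_I^2/\theta_I(w)^2\}\le2K$. Hence, in all cases,
$$8\tau_I\le\theta_I(w).\tag{9}$$

Say that $I$ *covers* $g\in I$ if $\mu(w_g)\le\tau_I$. An item of $I$ that is not covered belongs to $\operatorname{top}_I(w)$. So if $I$ is the lowest node covering $g$, then $g\in S_I(w)$. Also $|w_g|\le2\tau_I$, so (9) gives $|x^I_g(w)|\le1/2$. Thus either $g\in M_I$, or $g\in Z$ and, when $I\subseteq Q$, equation (6) gives $|\rho_Iw_g|\le8\sigma$.

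Call a node *maximal* if it is inclusion-maximal among the nodes contained in $Q$. There are at most $4L$ maximal nodes, and they partition $Q$. For $I\subseteq Q$, let $\rho_I^+$ be the value of $\rho$ at its parent, or $0$ if $I$ is maximal. Put
$$u_I:=(\rho_I-\rho_I^+)\,w|_{\{g\in I:\ I\text{ covers }g\}},\qquad\tilde u:=\sum_{I\subseteq Q}u_I.$$
If $g$ is covered by a node inside $Q$, the sum telescopes to $\tilde u_g=\rho_Iw_g$, where $I$ is the lowest such node. At most $4LR$ items of $Q$ are not covered in this way, and $\tilde u$ is zero on them. Therefore
$$\|u-\tilde u\|_2^2\le E+64K\sigma^2+4LR\sigma^2.\tag{10}$$

**Step 3: Bounding $F_w\tilde u$.** Let $\nu_I:=\tau_I|\rho_I-\rho_I^+|$, so that $\|u_I\|_\infty\le2\nu_I$. For a maximal node, (9) gives $\nu_I\le\theta_I(v)/8\le2\sigma$.

Let $I\subseteq Q$ be any other node with $\tau_I>0$, and let $I'$ be its parent. The $R$ items of $\operatorname{top}_I(w)$ lie in both $S_I(w)$ and $S_{I'}(w)$. Each trade has at most $8K$ entries of magnitude above $1/2$. So at least $R-17K\ge R/2$ of these items lie in $M_I\cap M_{I'}$. Each of them has $|w_g|\ge\tau_I$, and hence
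$$\nu_I\le|v_g-\rho_Iw_g|+|v_g-\rho_{I'}w_g|.$$
Squaring and summing gives $R\nu_I^2\le4(E_I+E_{I'})$. Consequently,
$$\sum_{I\subseteq Q}\nu_I^2\le12E/R+16L\sigma^2.$$

Apply Lemma 3.1(3) to each level of the tree, and the Cauchy–Schwarz inequality across levels. Since $LB=K$,
$$\|F_w\tilde u\|_2^2\le CLB\sum_{I\subseteq Q}\nu_I^2\le CE+CLK\sigma^2.$$
Together with (10) and Lemma 3.1(1), this gives $\Delta^2\le CE+CLK\sigma^2$. Now (8) implies (4).

Finally, by (4) the left side of (5) is at most
$$6\sqrt{L/n}\,\Delta-\frac{\Delta^2}{C\sqrt\beta\,nL\sigma}+C\sqrt\beta\,L^2\sigma.$$
Maximizing over $\Delta$ proves (5). ∎

## C Omitted Proofs from Section 5

### C.1 Proof of Theorem 5.1

If $m\le n$, give each agent at most one item. This is EF2 on every window.

Otherwise, let $L:=\lceil4\log_2m\rceil+3$, $G:=[m]$, and $d_j:=d^G(v_j)$. Use the feedback tests, the count tests of every head $Z_i(Q)$, and the tests
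$$\big(h,\ F_h(v_i|_{Q\setminus Z_i(Q)})\big)$$
for all $h,i\in N$ and all windows $Q$. There are at most $nm+3n^2m^2\le2^{L-1}$ tests, so the family is local with one cluster. Run Algorithm 1.

Fix $i\ne j$ and a window $Q$. By Lemma 3.3, we may assume that $Z=Z_i(Q)$ has size $K$. Let $\sigma$ be its level, and let $u=v_i|_{Q\setminus Z}$. By (1), (2), and Lemma 3.1(1),
$$\langle u,\mathbf 1_{A_j}-\mathbf 1_{A_i}\rangle\le\Big(6\sqrt{L/n}\,\|F_ju\|_2-\langle u,d_i-d_j\rangle\Big)+6\sqrt{L/n}\,\|F_iu\|_2+36L\sigma.$$
Apply (5) with $(v,w)=(v_i,v_j)$ to the first term and with $(v,w)=(v_i,v_i)$ to the second. The total is at most $C\sqrt\beta L^2\sigma$, which implies (3) for sufficiently large $\beta$. Lemma 3.3 gives the theorem with $\ell=2\beta L^2$. ∎

## D Omitted Proofs from Section 6

### D.1 Finding Clusters

**Lemma D.1.** *Consider a family of nonempty subsets of $[m]$, with repetitions allowed. Suppose that each member has at most $P\ge1$ items and each item is spanned by at most $P$ members. Then $[m]$ has a partition into clusters such that each member meets at most two clusters and each cluster meets at most $6P^5$ members.*

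*Proof.* For a nonempty window $J$, let $\partial J$ consist of the items of $J$ that belong to a member not contained in $J$. If there are none, let $\partial J$ consist of the first item of $J$. A member that meets $J$ without being contained in it spans an endpoint of $J$. Hence $|\partial J|\le2P^2$.

Build a tree with root $[m]$, in which the children of $J$ are the maximal nonempty windows in $J\setminus\partial J$. The sets $\partial J$ partition $[m]$. Take $\partial[m]$ as one cluster. For each $J$, take the union of $\partial J'$ over its children $J'$ as another. A cluster has at most $(2P^2+1)\cdot2P^2\le6P^4$ items, so it meets at most $6P^5$ members.

Given a member $S$, let $J$ be the lowest node containing it. Each item of $S$ lies in $\partial J$ or in a child $J'$. In the second case it lies in $\partial J'$, because $S\not\subseteq J'$. So $S$ meets at most two clusters. ∎

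### D.2 Proof of Theorem 6.2

Put $Y:=n^2\kappa K=\beta n^3\kappa L^2$, and choose the least $L\ge3$ with $2^{L-1}\ge Y^{86}$. Then $L=O(\log(n\kappa))$. Set
$$\alpha:=Y^{-2},\qquad\delta:=\mu(Y^{-6}).$$
Each agent has at most $\kappa$ chains. We repeatedly use the following consequence.

> **(∗)** At most $\kappa K$ runs of an agent are incomplete, and at most $\kappa(B+1)+1\le\kappa K$ of her runs span any given item.

**Phases.** The head $Z_i([t])$ changes only when the new item $t$ enters it. Such an item is among the first $K$ items of its chain. So agent $i$ has at most $\kappa K$ distinct nonempty heads of prefixes.

A *phase* is a triple $(i,j,Z)$, where $i\ne j$ and $Z$ is one of these heads with $|Z|=K$. There are at most $Y$ phases. Within a phase, let $\sigma$ be the level of $Z$, and write
$$\gamma:=\gamma_{ij},\qquad\gamma_g:=\gamma(\operatorname{run}_j(g)),\qquad u^t:=v_i|_{[t]\setminus Z},\qquad c:=F_jv_i.$$
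Runs in a phase are those of agent $j$. We make three definitions for each phase.

- An item $g$ is *regular* if its run is complete and avoids $Z$. By Lemma 3.1(1) and (2), it satisfies $|c_g|\le3\gamma_g$. Let $W_t(\eta)$ be the set of regular $g$ with $\operatorname{run}_j(g)\subseteq[t]$ and $\gamma_g<\eta$.
- Set $a_0:=0$. Let $a_r$ be the first item $a>a_{r-1}$ such that $a\in Z$ or $\gamma((a_{r-1},a])\ge\delta\sigma$. Stop when no such item exists or $Y^{15}$ items have been chosen. The chosen items are the *breakpoints*, and the windows $(a_{r-1},a_r]$ are the *segments*.
- An item is *critical* if its run is incomplete or spans a breakpoint. By (∗), there are at most $Y^{16}$ critical items.

**Drifts.** Let $G$ be the union, over all phases, of the runs of critical items. Then $|G|\le Y^{18}\le2^{L-1}$.

By linear programming duality, for every pair $(i,j)$ and nonempty set $S$ there is a vector $y$ supported on $S$ with
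$$\|y\|_1\le1,\qquad\langle v_j,y\rangle\le0,\qquad\langle v_i,y\rangle=\gamma_{ij}(S).$$
Form a list containing one such vector for each pair $i\ne j$ and each run of $j$, and one for each phase and each of its segments. By (∗), each item is spanned by at most $2Y$ of the underlying sets $S$.

Let $s_h$ be $\alpha$ times the sum of the listed vectors that agent $h$ values positively. Then $\|s_h\|_\infty\le2Y\alpha\le1/(16n)$. We use the drifts
$$d_h:=d^G(v_h)+s_h.$$

**Tests.** We use the feedback tests, the count tests of all distinct heads of prefixes, and three further kinds.

- *Chain tests.* For each agent $h$, each of her chains $\Lambda$, and each $t\in\Lambda$, include $(h,F_h(v_h|_{\Lambda\cap[t]}))$. This vector is supported on the last $B$ items of $\Lambda\cap[t]$.
- *Block tests.* In each phase, group the regular items with $\gamma_g>0$ by $\mu(\gamma_g)$. Order each group by the last item of the run, and cut it into consecutive blocks of $Y^6$ items and a shorter remainder. Include $(j,c|_D)$ for each full block $D$.
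- *Breakpoint tests.* For each phase and breakpoint $a$, include $(j,q^a)$, where $q^a:=(F_ju^a)|_{[m]\setminus W_a(\delta\sigma)}$.

The vector $q^a$ is supported on critical items in $[a]$. Indeed, the run of a noncritical $g\le a$ is complete and lies strictly between some $a_{r-1}$ and $a_r\le a$. It therefore avoids $Z$ and has $\gamma_g<\delta\sigma$, so $g\in W_a(\delta\sigma)$.

Every test thus has a support of size at most $Y^{16}$. We next count the supports that span a given item $t$. At most $2n\kappa(B+1)\le Y$ come from feedback and chain tests. There are at most $2Y$ count tests and $Y^{16}$ breakpoint tests in total.

A block spanning $t$ either contains an item whose run spans $t$, or contains both an item whose run ends before $t$ and one whose run does not. In a phase, at most $\kappa K$ blocks are of the first kind. At most one block in each of the at most $\kappa$ groups is of the second kind. This gives at most $Y^2$ blocks over all phases.

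Lemma D.1 with $P=Y^{17}$ now shows that the family is local. Run Algorithm 1.

**Three estimates.** Fix $i\ne j$ and a prefix $[t]$. By Lemma 3.3, we may assume that $Z=Z_i([t])$ has size $K$. We work in the phase $(i,j,Z)$, where $\|u^t\|_\infty<\sigma$.

First, let $z=\rho\,v_h|_S$, where $S$ meets each chain of $h$ in consecutive items of that chain. A chain test for a chain with $\mu(v_h(g))=\mu_0$ has error at most $C\sqrt\beta L\mu_0$. Taking differences within each chain and summing a geometric series gives
$$|\langle F_hz,\xi_h\rangle|\le C\sqrt\beta\,L\|z\|_\infty.\tag{11}$$
This applies to $h=i$ and $z=u^t$, because $Z$ meets each chain of $i$ in an initial part.

Second, consider a full block whose items have $\mu(\gamma_g)=\mu_0$. The entries of $c$ on it have magnitude at most $6\mu_0$, so its test has error at most
$$36\mu_0\big(\sqrt L\,Y^3+L\big)\le\alpha Y^6\mu_0.$$
If $\eta$ is a power of two, $W_t(\eta)$ meets each group with $\mu_0<\eta$ in an initial part and misses the other groups. Each initial part consists of full blocks and fewer than $Y^6$ further items. Using $|\xi_j(g)|\le1$ on the further items and summing over $\mu_0$, we obtain
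$$\langle c|_{W_t(\eta)},\xi_j\rangle\le\alpha\sum_{g\in W_t(\eta)}\gamma_g+6Y^6\eta.\tag{12}$$

Third, a listed vector whose set $S$ lies in $[t]\setminus Z$ contributes nonnegatively to $\langle u^t,s_i-s_j\rangle$, because $i$ takes it exactly when she values it positively. If it was built for $(i,j)$, it contributes $\alpha\gamma(S)$. Any other set that meets $[t]$ spans $t$ or an item of $Z$. There are at most $2Y(K+1)\le Y^2$ such sets, and each contributes at least $-\alpha\sigma$. Hence
$$\langle u^t,s_i-s_j\rangle\ge\alpha\sum_S\gamma(S)-\sigma,\tag{13}$$
where $S$ ranges over the runs and the segments of this phase that lie in $[t]\setminus Z$.

Let $\Delta$ be as in Lemma 4.1 for $v=v_i$, $w=v_j$, and $Q=[t]$. We claim that
$$\langle F_ju^t,\xi_j\rangle-\langle u^t,s_i-s_j\rangle\le6\sqrt{L/n}\,\Delta+C\sqrt\beta\,L\sigma.\tag{14}$$

**Case 1: $[t]$ contains $Y^{15}$ breakpoints.** At least $Y^{15}-K$ segments lie in $[t]\setminus Z$ and have $\gamma\ge\delta\sigma$. They contribute at least $Y^7\sigma/4$ to (13).

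The set $W_t(\sigma)$ contains every regular item whose run lies in $[t]$, and $F_ju^t$ equals $c$ on it. Every other nonzero coordinate of $F_ju^t$ has a run that is incomplete, spans $t$, or meets $Z$. By (∗), there are at most $Y^2$ of these, each of magnitude at most $3\sigma$. By (12),
$$\langle F_ju^t,\xi_j\rangle\le\alpha\sum_{g\in W_t(\sigma)}\gamma_g+6Y^6\sigma+3Y^2\sigma.$$
The runs in (13) cover the sum, and the segments cover the other two terms. So the left side of (14) is at most $\sigma$.

**Case 2: $[t]$ contains fewer than $Y^{15}$ breakpoints.** Then every item of $Z$ is a breakpoint. Let $a$ be the last breakpoint in $[t]$. Since $(a,t]$ contains none, we can write
$$u^t=u^a+z+r,$$
where $z=\rho\,v_j|_{(a,t]}$ for some $\rho\ge0$, and $r$ is supported on $(a,t]$ with $\|r\|_\infty<\delta\sigma$. In particular, $\|z\|_\infty\le2\sigma$.

Abbreviate $W_t=W_t(\delta\sigma)$ and $W_a=W_a(\delta\sigma)$. Since $F_ju^a=q^a+c|_{W_a}$,
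$$F_ju^t=q^a+c|_{W_t}+F_jz+\big(F_jr-c|_{W_t\setminus W_a}\big).\tag{15}$$

The last vector vanishes at every $g$ whose run is complete and spans neither $a$ nor $t$. If that run lies before $a$ or after $t$, both of its terms are zero. If it lies between them, then $g\in W_t\setminus W_a$ and $(F_jr)_g=c_g$ by Lemma 3.1(2). At most $3\kappa K$ coordinates remain, each of magnitude at most $6\delta\sigma$. So the inner product of this vector with $\xi_j$ is at most $\sigma$.

On its support, $q^a$ equals $F_ju^t-F_jz-F_jr$. This support consists of critical items in $[a]$, whose runs lie in $G$. Lemma 3.1(3) gives $\|F_jz\|_2\le C\sqrt B\sigma$. On $[a]$, the vector $F_jr$ has at most $\kappa K$ nonzero entries, each of magnitude at most $3\delta\sigma$. Hence $\|q^a\|_2\le\Delta+C\sqrt B\sigma$. Since $\|q^a\|_\infty\le3\sigma$, the breakpoint test gives
$$\langle q^a,\xi_j\rangle\le6\sqrt{L/n}\,\Delta+C\sqrt\beta\,L\sigma.$$

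By (12) and (13), $\langle c|_{W_t},\xi_j\rangle\le\langle u^t,s_i-s_j\rangle+7\sigma$. By (11), $\langle F_jz,\xi_j\rangle\le C\sqrt\beta L\sigma$. Adding the four bounds for (15) proves (14).

**Completing the proof.** Substitute (14) into (2). Bound $\langle F_iu^t,\xi_i\rangle$ by (11), and apply (5). This gives
$$\langle u^t,\mathbf 1_{A_j}-\mathbf 1_{A_i}\rangle\le C\sqrt\beta\,L^2\sigma.$$
For sufficiently large $\beta$, condition (3) holds. Lemma 3.3 proves the theorem with $\ell=2\beta L^2$. ∎

### D.3 Proof of Corollary 6.3

The number $\gamma_{ij}(S)$ is the minimum of $\gamma$ over the polyhedron in the $(\rho,\gamma)$-plane given by $\rho\ge0$ and $\pm(v_i(g)-\rho v_j(g))\le\gamma$ for $g\in S$. The minimum is attained at a vertex, which is determined by two constraints.

With $k$ types, only $2k+1$ constraints can occur over all $S$. So we may take $\kappa=O(k^2)$, which proves part 1.

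With integer values in $[-U,U]$, Cramer's rule shows that a nonzero $\gamma_{ij}(S)$ is at least $1/(2U)$. It is also at most $U$. So we may take $\kappa=O(\log_22U)$, which proves part 2.

For part 3, round each entry of $mv_i/\|v_i\|_\infty$ to a nearest integer, leaving zero valuations unchanged, and apply part 2 with $U=m$. The envy under the rounded values is at most $\ell m$, and rounding changes it by at most $m/2$. The original envy is therefore at most $(\ell+\tfrac12)\|v_i\|_\infty$. ∎

## E Omitted Proofs from Section 7

### E.1 Proof of Theorem 7.1

We define a sequence $H(a,b)$ together with rankings for agents 1 and 2. It is empty if $a=0$ or $b=0$. Otherwise, it consists of a left copy of $H(a,b-1)$, a new item $p$, and a right copy of $H(a-1,b)$, in this order. Both agents rank $p$ first. Agent 1 ranks the right copy above the left copy, and agent 2 does the opposite. Rankings within each copy are inherited. By induction, the sequence has $\binom{a+b}{b}-1$ items.

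We claim that for every set $A_1$, at least one of the following holds:

1. some prefix has at least $a$ items, and its $a$ best items for agent 1 all lie outside $A_1$;
2. some suffix has at least $b$ items, and its $b$ best items for agent 2 all lie in $A_1$.

If $a=0$ or $b=0$, the empty prefix or suffix works. Otherwise, suppose first that $p\notin A_1$, and apply induction to the right copy. A suffix obtained there is a suffix of the whole sequence and satisfies (2). A prefix obtained there satisfies (1) after we prepend the left copy and $p$. If $p\in A_1$, the symmetric argument applies to the left copy.

Now take $a=(n-1)\ell+1$ and $b=\ell+1$. There are fewer than $\binom{n(\ell+1)}{\ell+1}\le(en)^{\ell+1}$ items. Agents 1 and 2 assign distinct powers of two to the items, according to their rankings. All other agents value every item at zero. For agents 1 and 2, each item is worth more than all lower-ranked items together.

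In case (1), some $j\ne1$ holds at least $\ell+1$ of the $a$ items. After $\ell$ deletions, one remains, and agent 1 values it above her entire bundle in the prefix. In case (2), agent 2 envies agent 1 on the suffix after $\ell$ deletions for the same reason. Appending items of value zero extends the example to every larger $m$. ∎

### E.2 Proof of Proposition 7.2

Item $t$ has values $v_1(t)=2^{e_t}$ and $v_2(t)=2^{-e_t}$, where $e_1=0$. Set $e_{t+1}=e_t+2^{k-t}$ if the rule gives item $t$ to agent 1, and $e_{t+1}=e_t-2^{k-t}$ otherwise.

All later exponents are larger than $e_t$ in the first case and smaller in the second. The exponents are therefore distinct integers, and every exponent in $A_2$ exceeds every exponent in $A_1$. So each agent values each item of the other agent above her own entire bundle. One bundle has at least $\lceil k/2\rceil$ items, and all of them must be deleted to remove the other agent's envy. ∎
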